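# A Fourth Moment Proof of the Einmahl–Mason Bounds for Weighted Multivariate Uniform Empirical Distribution Functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Fix $d\in\mathbb N$ and take independent points $X_i=(X_{i1},\dots,X_{id})$, $i\in\mathbb N$, from the uniform distribution on $(0,1)^d$. For $s,t\in(0,1)^d$, read $s\le t$ coordinatewise and put $|t|=t_1\cdots t_d$. The empirical d.f.

$$\hat F_n(t)=\frac1n\sum_{i=1}^n 1\{X_i\le t\} \tag{1.1}$$

has mean $|t|$, and its weighted distance from that mean is

$$\|V_{n,\nu}\|=\sup_{t\in(0,1)^d}\frac{n^\nu\,\big|\hat F_n(t)-|t|\big|}{(|t|(1-|t|))^{1-\nu}},\qquad 0\le\nu\le\tfrac12 . \tag{1.2}$$

Einmahl and Mason (1985) described the almost sure growth of (1.2) by a series test. Their theorem followed one-dimensional results of Csáki (1975) for $\nu=\frac12$, Shorack and Wellner (1978) for $\nu=0$ and Mason (1981) for $0\le\nu\le\frac12$, and the multivariate result of Mason (1982) for $\nu=0$. Their proof of the convergence half has four parts: a count of first boundary crossings for small $|t|$, an exponential inequality of Ruymgaart and Wellner (1982) for larger $|t|$, a passage from $\nu=\frac12$ to smaller $\nu$, and an argument for $|t|$ near 1 whose details they omit. See Einmahl (1987) for a systematic account of the subject. The more general theories of Alexander (1987) and Giné and Koltchinskii (2006) also rest on exponential inequalities.

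This paper proves the whole theorem from Doob's inequality, the fourth moment of a binomial variable and the Borel–Cantelli lemmas. No exponential bound or crossing count is needed, and one estimate covers every $\nu\in[0,\frac12]$ and both singularities of the weight.

The individual devices are known. The reverse martingale property of $\hat F_n(t)/t$ for $d=1$ is classical (see Shorack and Wellner (1986)), and Wellner (1977) used a martingale inequality to obtain a strong limit theorem for weighted empirical processes. Applying Doob's inequality one coordinate at a time goes back to Wichura (1969) and Cairoli (1970). Geometric slicing of the index set is standard; see Giné and Koltchinskii (2006). From Einmahl and Mason's proof we keep the jump argument for divergence, the removal of a region without observations, the comparison with $\nu=\frac12$ and the blocking along powers of 2. What appears to be new is the observation that a fourth moment is already accurate enough to give the exact test.

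## 2. Main Results

The theorem and its first corollary are due to Einmahl and Mason (1985). All proofs are in Section 3.

**Theorem.** *Let the $X_i$ be independent and uniform on $(0,1)^d$, $d\in\mathbb N$, let $0\le\nu\le\frac12$, and let $(a_n)$ be a sequence of positive numbers.*

*(i) If $\sum_n a_n(\log(1/a_n))^{d-1}=\infty$, then*

$$\limsup_{n\to\infty}\,(na_n)^{1-\nu}\|V_{n,\nu}\|=\infty\quad\text{a.s.} \tag{2.1}$$

*(ii) If $\sum_n a_n(\log(1/a_n))^{d-1}<\infty$ and $(na_n)$ is nonincreasing, then*

$$\lim_{n\to\infty}\,(na_n)^{1-\nu}\|V_{n,\nu}\|=0\quad\text{a.s.} \tag{2.2}$$

**Corollary 1.** *For $d\in\mathbb N$ and $0\le\nu\le\frac12$,*

$$\limsup_{n\to\infty}\frac{\log\|V_{n,\nu}\|}{\log\log n}=(1-\nu)d\quad\text{a.s.} \tag{2.3}$$

In dimension at least two, the same proof gives slightly more than the 1985 statement.

**Corollary 2.** *For $d\ge2$, part (ii) holds with the monotonicity of $(na_n)$ replaced by $a_n\downarrow0$.*

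## 3. Proofs

Throughout, $C$ denotes a constant that depends only on $d$ and may change from one occurrence to the next. Put

$$S_n(t)=n(\hat F_n(t)-|t|),\qquad w(t)=|t|(1-|t|),\qquad T_n(a)=\sup_{t\in(0,1)^d}|S_n(t)|\Big(\frac a{w(t)}\Big)^{1-\nu}.$$

Then $T_n(a)$ increases with $a$, and $T_n(a_n)=(na_n)^{1-\nu}\|V_{n,\nu}\|$. Since $-\log|X_1|$ is a sum of $d$ independent standard exponential variables,

$$P(|X_1|\le x)=x\sum_{j=0}^{d-1}\frac{(\log(1/x))^j}{j!},\qquad 0<x<1. \tag{3.1}$$

We use Doob's inequality in the following form (Doob (1953), Chapter VII): a nonnegative submartingale $Y_1,\dots,Y_N$ satisfies

$$E\max_{i\le N}Y_i^4\le(4/3)^4\,EY_N^4. \tag{3.2}$$

It leads to two inequalities, the second of which will give part (ii).

**Inequality 1.** *For $n\in\mathbb N$ and $s\in(0,1)^d$,*

$$E\max_{m\le n}\,\sup_{t\ge s}\Big(\frac{S_m(t)}{|t|}\Big)^4\le\Big(\frac43\Big)^{4(d+1)}\,\frac{nw(s)+3n^2w(s)^2}{|s|^4}. \tag{3.3}$$

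*Proof of Inequality 1.* By right continuity and monotone convergence, we may restrict each $t_j$ to a finite subset of $[s_j,1)$ containing $s_j$. Write

$$M_m(t)=\frac{S_m(t)}{|t|}=\sum_{i=1}^m\Big(\prod_{l=1}^d\frac{1\{X_{il}\le t_l\}}{t_l}-1\Big).$$

Fix $j$, and let $\mathcal G_u$ be generated by the variables $\max(X_{ij},u)$ and $X_{il}$, where $i\le n$ and $l\ne j$. These $\sigma$-fields grow as $u$ decreases, and

$$E\big(u^{-1}1\{X_{ij}\le u\}\,\big|\,\mathcal G_v\big)=v^{-1}1\{X_{ij}\le v\},\qquad 0<u\le v<1.$$

The factors with $l\neq j$ are measurable with respect to every $\mathcal G_v$. Hence $M_m(t)$ is a martingale as $t_j$ decreases, in a filtration that depends neither on $m$ nor on the other coordinates of $t$.

For $0\le j\le d$, let $Z_j$ be the maximum of $|M_m(t_1,\dots,t_j,s_{j+1},\dots,s_d)|$ over $m\le n$ and $t_1,\dots,t_j$. For $j\ge1$ the process

$$Y(u)=\max_{m\le n}\ \max_{t_1,\dots,t_{j-1}}|M_m(t_1,\dots,t_{j-1},u,s_{j+1},\dots,s_d)|$$

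is a maximum of absolute values of martingales, and so is a submartingale as $u$ decreases to $s_j$. Its maximum is $Z_j$ and its last value is $Z_{j-1}$. Thus (3.2) gives

$$EZ_j^4\le(4/3)^4EZ_{j-1}^4,\qquad 1\le j\le d.$$

Since $S_m(s)$ is a martingale in $m$, (3.2) also gives $EZ_0^4\le(4/3)^4|s|^{-4}ES_n(s)^4$. Finally, $S_n(s)$ is a sum of $n$ independent centred variables, each bounded by 1 in absolute value and of variance $w(s)$. Therefore $ES_n(s)^4\le nw(s)+3n^2w(s)^2$, and (3.3) follows. ∎

**Inequality 2.** *Let $n\in\mathbb N$, $0\le\nu\le\frac12$, $0<\varepsilon\le1$ and $0<a\le1/e$. With $L=\log(1/a)$,*

$$P\Big(\max_{m\le n}T_m(a)>\varepsilon\Big)\le C\varepsilon^{-4}\,naL^{d-1}(1+naL). \tag{3.4}$$

*Proof of Inequality 2.* We may assume $2na\le\varepsilon$, since otherwise the right side exceeds 1 when $C\ge2$. Let $G$ be the event that $|X_i|>2a$ and $X_{ij}\le1-2a$ for all $i\le n$ and $j\le d$. By (3.1) and $L\ge1$,

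$$P(G^c)\le 4d\,naL^{d-1}. \tag{3.5}$$

Suppose that $G$ occurs, $m\le n$ and $w(t)\le a$. If $|t|\le\frac12$, then $|t|\le2w(t)\le2a$, so none of $X_1,\dots,X_n$ is $\le t$ and $S_m(t)=-m|t|$. If $|t|>\frac12$, then $1-t_j\le1-|t|\le2w(t)\le2a$ for every $j$, so all of them are $\le t$ and $S_m(t)=m(1-|t|)$. In both cases

$$|S_m(t)|\Big(\frac a{w(t)}\Big)^{1-\nu}\le 2nw(t)\cdot\frac a{w(t)}\le\varepsilon .$$

Where $w(t)>a$ we have $(a/w(t))^{1-\nu}\le(a/w(t))^{1/2}$. Markov's inequality therefore yields

$$P\Big(\max_{m\le n}T_m(a)>\varepsilon\Big)\le P(G^c)+\frac{a^2}{\varepsilon^4}EW,\qquad W=\max_{m\le n}\,\sup_{w(t)>a}\frac{S_m(t)^4}{w(t)^2}, \tag{3.6}$$

an empty supremum being 0.

To estimate $EW$, let $D_k$, $k\ge1$, consist of the diagonal point $(1-2^{-k},\dots,1-2^{-k})$ and all points $(2^{-k_1},\dots,2^{-k_d})$ with positive integers $k_j$ of sum $k$. Then

$$\#D_k\le2k^{d-1},\qquad w(s)\le d\,2^{-k}\quad(s\in D_k). \tag{3.7}$$

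For every $t\in(0,1)^d$ there are $k\ge1$ and $s\in D_k$ such that

$$s\le t,\qquad |t|\le2^d|s|,\qquad 2^{-k-2}\le w(t)\le2^{d-k}. \tag{3.8}$$

Indeed, if $|t|\le\frac12$, choose $s_j=2^{-k_j}\le t_j<2^{1-k_j}$ and use $\frac12|t|\le w(t)\le|t|$. If $|t|>\frac12$, choose $k$ with $2^{-k-1}\le1-|t|<2^{-k}$ and let $s$ be the diagonal point $(1-2^{-k},\dots,1-2^{-k})$. Then $t_j\ge|t|>s_j$, $|s|\ge2^{-d}$ and $\frac12(1-|t|)\le w(t)\le1-|t|$.

Under (3.8),

$$\frac{S_m(t)^4}{w(t)^2}\le C\,4^k|s|^4\Big(\frac{S_m(t)}{|t|}\Big)^4,$$

and $w(t)>a$ forces $k\le K:=d+\log_2(1/a)$. We sum over the possible $k$ and $s$, and apply Inequality 1 and (3.7). Since $K\le CL$ and $2^K=2^d/a$, this gives

$$\begin{aligned}
EW&\le C\sum_{1\le k\le K}\ \sum_{s\in D_k}4^k\big(nw(s)+3n^2w(s)^2\big)\\
&\le C\sum_{1\le k\le K}k^{d-1}\big(n2^k+n^2\big)\ \le\ CL^{d-1}\Big(\frac na+n^2L\Big).
\end{aligned} \tag{3.9}$$

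Inserting (3.5) and (3.9) in (3.6) proves (3.4). ∎

The sum in (3.9) explains the choice of the fourth moment. Second moments would give the bound $naL^d$, which has one logarithm too many. With fourth moments the terms linear in $n$ grow geometrically in $k$, so the extra logarithm falls only on the smaller quantity $(na)^2$.

*Proof of the Theorem.* (i) Fix $0<\varepsilon<1$. The series $\sum_nP(|X_n|\le\varepsilon a_n)$ diverges. If $a_n\not\to0$, this is because its terms do not tend to 0. If $a_n\to0$, then by (3.1) its terms are eventually at least $\varepsilon a_n(\log(1/a_n))^{d-1}/(d-1)!$. By the second Borel–Cantelli lemma, almost surely $|X_n|\le\varepsilon a_n$ for infinitely many $n$.

As $u\uparrow1$, the difference $S_n(X_n)-S_n(uX_n)$ has a limit of at least 1. So either $|S_n(X_n)|\ge\frac12$ or $\lim_{u\uparrow1}|S_n(uX_n)|\ge\frac12$. Since $w(uX_n)\le|X_n|$ for $0<u\le1$, it follows that

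$$T_n(a_n)\ge\tfrac12\,(a_n/|X_n|)^{1-\nu}.$$

Hence $\limsup_nT_n(a_n)\ge\frac12\varepsilon^{\nu-1}$ a.s. Taking $\varepsilon=\frac12,\frac13,\dots$ gives (2.1).

(ii) Put $L_n=\log(1/a_n)$. Since $(na_n)$ is nonincreasing, $a_n\downarrow0$. The function $x(\log(1/x))^{d-1}$ is increasing near 0, so $a_nL_n^{d-1}$ is eventually nonincreasing, and Cauchy's condensation test gives

$$\sum_r2^ra_{2^r}L_{2^r}^{d-1}<\infty. \tag{3.10}$$

Also $\sum_ma_m<\infty$, because $L_m\ge1$ eventually. Using $\log n\le\sum_{m\le n}1/m$ and $na_n/m\le a_m$ for $m\le n$, we get

$$na_nL_n=na_n\log n+na_n\log\frac1{na_n}\le\sum_{m=1}^\infty a_m+\frac1e<\infty. \tag{3.11}$$

Fix $0<\varepsilon\le1$ and, for large $r$, apply Inequality 2 with $n=2^{r+1}$ and $a=a_{2^r}$. As $a_m\le a_{2^r}$ for $m\ge2^r$,

$$P\Big(\max_{2^r\le m\le2^{r+1}}T_m(a_m)>\varepsilon\Big)\le C\varepsilon^{-4}\,2^ra_{2^r}L_{2^r}^{d-1}\,\big(1+2^ra_{2^r}L_{2^r}\big). \tag{3.12}$$

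The last factor is bounded by (3.11), so these probabilities are summable by (3.10). The first Borel–Cantelli lemma gives $\limsup_nT_n(a_n)\le\varepsilon$ a.s., and (2.2) follows. ∎

*Proof of Corollary 1.* Take $a_n=n^{-1}(\log(n+1))^{-\beta}$. The series in the Theorem diverges for $\beta=d$ and converges for $\beta>d$. Thus, almost surely, $\|V_{n,\nu}\|\ge(\log n)^{(1-\nu)d}$ infinitely often, while $\|V_{n,\nu}\|\le(\log n)^{(1-\nu)\beta}$ eventually for each rational $\beta>d$. ∎

*Proof of Corollary 2.* Both (3.10) and (3.12) use only $a_n\downarrow0$ and the convergence of the series. For $d\ge2$ we have $L_{2^r}\le L_{2^r}^{d-1}$ for large $r$, so (3.10) itself bounds the last factor of (3.12), and (3.11) is not needed. ∎
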